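# The Number of Vehicles Needed by a Facet of the Team Orienteering Arc Routing Polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Team Orienteering Arc Routing Problem (TOARP) has one polyhedron for each fleet size. In this paper we ask how many vehicles are needed before all further facets can be obtained by lifting.

For the polyhedron without the time limit and with $m$ customers, we prove that every facet is a lifting of a facet with at most $2^m$ vehicles, whatever the graph. The remaining vehicles can be lifted in any order, and a facet is obtained at every step. With a time limit, the same holds with $(4+o(1))2^m$ vehicles. For odd $m$, we give facets on a star that need $(1/2-o(1))2^m$ vehicles, with no time limit or with a loose one. Hence the worst-case answer is $\Theta(2^m)$ in both models.

We also show that aggregating vehicles is much less economical. On a star with optional customers and no time limit, the fleet size from which aggregation generates all the facets lies between $(m-O(\log m))!$ and $m!$.

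**Keywords:** Team Orienteering Arc Routing Problem, Multi-vehicle, Facets, Lifting, Aggregation.

## 1 Introduction

Many formulations of routing problems contain one copy of the variables for each vehicle. Their polyhedra are usually studied by finding an inequality for a few vehicles and then extending it to the whole fleet. Little is known about what this approach leaves out. In this paper we study the question for an arc routing problem with profits.

Suppose that the network and the customers are fixed, and that vehicles are added one at a time. With $m$ customers, no solution has more than $m$ vehicles servicing anything. One might therefore expect that, from about $m$ vehicles on, every facet is a lifting of a facet for a smaller fleet. On the other hand, a facet is determined by many solutions, which may use different vehicles. It is not clear that any bound independent of the network exists.

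The TOARP was introduced by Archetti et al. [1]. They study the polyhedron obtained by removing the time limit and prove that several families of inequalities induce facets for any fleet size, displaying the proofs for three vehicles. They also extend the path-bridge and K-C inequalities to any subset $\Omega$ of vehicles by adding up the variables of those vehicles. Aggregate inequalities for the Min-Max K-vehicles Windy Rural Postman Problem appear in [2] and [3]. All these results concern particular constructions, and not the set of all facets.

The closest earlier work that we know deals with the Simple Plant Location Problem, where plants play the part of vehicles. Families of facets and lifting procedures are given in [5], [6] and [8]. In particular, Cho, Padberg and Rao [5] find all the facets for three clients and any number of plants. In a different setting, Le and Römer [12] and Le [11] show that the duals of certain chains of symmetric cones stabilize, when the permutations act on single coordinates. Santos and Sturmfels [13] prove stabilization for Graver and Markov bases as the number of blocks grows. None of these works gives the bounds below.

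We prove that, without the time limit, $2^m$ vehicles suffice for every facet on every graph. For odd $m$ this is best possible up to a factor of $2+o(1)$. For instance, there is a facet with 9 customers that is not a lifting of any facet with fewer than 210 vehicles. An upper bound of the same order holds for the polytope that includes the time limit. Finally, we show that on a star with optional customers and no time limit, aggregation alone needs a nearly factorial number of vehicles.

Section 2 contains the formulation and the definitions. The upper bounds are proved in Section 3. Section 4 presents the inequalities that need large fleets, and Section 5 gives some conclusions.

## 2 The Team Orienteering Arc Routing Problem

Let $G=(V,A)$ be a directed graph with depot $1$ and positive rational traveling times $t_a$. The customers form a set of arcs $C=A_R\cup A'$, where those in $A_R$ are required and those in $A'$ are optional. Let $m=|C|\ge1$. The time limit $T$ is a positive rational number or $\infty$. For a vector $x$ and a set $U$ of indices, $x(U)=\sum_{a\in U}x_a$. The sets of arcs entering and leaving a vertex set $U$ are $\delta^-(U)$ and $\delta^+(U)$.

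A *route* is a vector $u=(x,y)\in\mathbb Z_+^A\times\{0,1\}^C$ satisfying

$$x(\delta^+(i))=x(\delta^-(i))\qquad \forall i\in V, \tag{1}$$

$$x(\delta^-(U))\ge y_a\qquad \forall U\subseteq V\setminus\{1\},\ \forall a\in C\text{ with both ends in }U, \tag{2}$$

$$x_a\ge y_a\qquad\forall a\in C, \tag{3}$$

$$\sum_{a\in A}t_ax_a\le T. \tag{4}$$

The route *services* the set $\{a:y_a=1\}$. We denote by $X(S)$ the set of routes that service exactly $S$. The routes in $X(\emptyset)$ are *idle*. As in [1], a route may contain disconnected subtours that service nothing.

A *solution* for a finite fleet $N$ consists of one route $u^k=(x^k,y^k)$ for each $k\in N$, such that the serviced sets are pairwise disjoint and cover $A_R$. The convex hull $\mathcal P_N$ of the solutions is the integer hull of a rational polyhedron, and hence a polyhedron. For $T=\infty$ it is the polyhedron $\mathcal P$ of [1]. In that case, a sum of routes that service disjoint sets is again a route. Facets are always assumed to be nonempty.

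Consider an inequality $\sum_k c_k(u^k)\ge c$, with each $c_k$ linear, that is valid for $\mathcal P_N\ne\emptyset$. Each $c_k$ attains a minimum on each nonempty $X(S)$. This is clear if $T<\infty$, since there are finitely many routes. If $T=\infty$, an idle route can be added to any route, so $c_k\geq 0$ on idle routes. Moreover, by Dickson's lemma, every route in $X(S)$ is one of finitely many minimal routes plus an idle route.

By subtracting constants, we can therefore write the inequality as

$$\sum_{k\in N}g_k(u^k)\ge\beta, \tag{5}$$

where each $g_k$ is affine and has minimum $0$ on $X(\emptyset)$. We call $g_k$ the *role* of vehicle $k$. If $T=\infty$, the roles are linear. We write $f_k(S)$ for the minimum of $g_k$ on $X(S)$, and $X_k(S)$ for the set of routes attaining it. A solution is *tight* if it satisfies (5) with equality.

The *restriction* of (5) to a subfleet $I\subseteq N$ is the inequality $\sum_{k\in I}g_k(u^k)\ge\beta$. It results from fixing each vehicle $k\notin I$ at a route of $X_k(\emptyset)$, which can be the zero route if $T=\infty$. Hence the restriction is valid for $\mathcal P_I$, and (5) is a lifting of it. The face of $\mathcal P_I$ that it induces is denoted by $F_I$.

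Suppose that (5) is facet-inducing. A nonempty set $J\subseteq N$ is a *core* of (5) if $F_I$ is a facet of $\mathcal P_I$ for every $I$ with $J\subseteq I\subseteq N$. Starting from a core, the other vehicles can be lifted in any order, and every intermediate inequality is facet-inducing.

Let $\kappa(m)$ be the least number such that every facet-inducing inequality, for every fleet and every instance with at most $m$ customers, has a core with at most $\kappa(m)$ vehicles. Let $\kappa_\infty(m)\le\kappa(m)$ be the same quantity for the instances with $T=\infty$.

We will use the estimate

$$\sum_{i\le r}\binom mi\le 2^r\sum_{i=0}^m\binom mi2^{-i}=2^r(3/2)^m, \tag{6}$$

whose right-hand side is less than $1.89^m$ for $r=m/3$.

## 3 The TOARP polyhedra for large fleets

Throughout this section, (5) is facet-inducing for $\mathcal P_N$. No assumption is made on the graph. We begin with two lemmas that are used for both upper bounds.

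**Lemma 1** *Let $I\subseteq N$ satisfy $\emptyset\ne F_I\ne\mathcal P_I$. Suppose that, whenever linear functions $h_k$, $k\in I$, satisfy $\sum_{k\in I}h_k(u^k)=\gamma$ on $F_I$, there are affine functions $h_k$, $k\in N\setminus I$, each vanishing on $X_k(\emptyset)$, such that $\sum_{k\in N}h_k(u^k)=\gamma$ on $F_N$. Then $F_I$ is a facet of $\mathcal P_I$.*

**Proof:** Since $F_N$ is a facet, $\sum_{k\in N}h_k-\gamma=\lambda(\sum_{k\in N}g_k-\beta)$ on $\mathcal P_N$ for some $\lambda$. Fixing each $k\notin I$ at a route of $X_k(\emptyset)$ gives $\sum_{k\in I}h_k-\gamma=\lambda(\sum_{k\in I}g_k-\beta)$ on $\mathcal P_I$. Thus every affine function that vanishes on $F_I$ is, on $\mathcal P_I$, a multiple of the slack of the restriction. Hence $F_I$ has codimension one. ♦

The functions $h_k$ will be built from prices of sets of customers. Let $\mathcal U$ be a family of nonempty sets $S$ with $X(S)\neq\emptyset$, and let $\mathcal U_k\subseteq\mathcal U$. We define $\Pi_k$ as the set of vectors $p\in\mathbb R^{\mathcal U}$ for which there is an affine function $h$ with

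$$h=0\ \text{ on }X_k(\emptyset),\qquad h=p(S)\ \text{ on }X_k(S)\quad\forall S\in\mathcal U_k.$$

Such an $h$ is a *witness* for $p\in\Pi_k$. Note that $\Pi_k$ is a linear subspace.

**Lemma 2** *Every set $N'$ of vehicles contains a subset $M$ such that $\bigcap_{k\in M}\Pi_k=\bigcap_{k\in N'}\Pi_k$ and $|M|\le|\bigcup_{k\in M}\mathcal U_k|$.*

**Proof:** Take a minimal $M$ with the first property. If its subspaces are intersected one at a time, each of them lowers the dimension. Hence the intersection has codimension at least $|M|$. It also contains every vector that vanishes on $\bigcup_{k\in M}\mathcal U_k$, so its codimension is at most the size of this union. ♦

### 3.1 The polyhedron without the time limit

**Theorem 1** *If $T=\infty$, every facet-inducing inequality has a core with at most $2^m$ vehicles.*

**Proof:** Let $\mathcal U$ be the family of nonempty sets serviced by some vehicle in some tight solution. For $S\in\mathcal U$, let $w(S)=\min_{k\in N}f_k(S)$, and define $\mathcal U_k=\{S\in\mathcal U:f_k(S)=w(S)\}$.

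Suppose that vehicle $k$ services $S\neq\emptyset$ in a tight solution. We can replace its route by zero and add any route of $X(S)$ to the route of any vehicle. The result is a solution, so $S\in\mathcal U_k$ and $u^k\in X_k(S)$. Similarly, every idle vehicle $k$ in a tight solution uses a route of $X_k(\emptyset)$. Hence the nonempty sets $S_1,\dots,S_q$ serviced in a tight solution satisfy $\sum_iw(S_i)=\beta$.

Take $M\subseteq N$ as in Lemma 2. For each $S\in\mathcal U$ outside $\bigcup_{k\in M}\mathcal U_k$, add to $M$ one vehicle $k$ with $S\in\mathcal U_k$. The resulting set $J$ satisfies
$$|J|\le|\mathcal U|\le2^m-1,\qquad\bigcup_{k\in J}\mathcal U_k=\mathcal U.$$
If $J$ is empty, we replace it by any single vehicle.

Let $I\supseteq J$, and let $h_k$, $k\in I$, be linear functions whose sum is $\gamma$ on $F_I$. Consider the sets $S_1,\dots,S_q$ of a tight solution for $N$. For each $i$, choose a vehicle $k_i\in I$ with $S_i\in\mathcal U_{k_i}$ and a route $u_i\in X_{k_i}(S_i)$. Giving each vehicle the sum of the routes chosen for it yields a point of $F_I$. Therefore $F_I\ne\emptyset$ and
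$$\sum_{i=1}^qh_{k_i}(u_i)=\gamma .$$

By varying one choice at a time, we see that $h_k(u)$ takes a single value $p(S)$ over all $k\in I$ with $S\in\mathcal U_k$ and all $u\in X_k(S)$. We also obtain $\sum_ip(S_i)=\gamma$. Moreover, adding a route of $X_k(\emptyset)$ to the route of $k$ preserves tightness, so $h_k$ vanishes on $X_k(\emptyset)$.

It follows that $p\in\Pi_k$ for all $k\in M$, and hence for all $k\in N$. For $k\notin I$, let $h_k$ be a witness. At every tight solution for $N$ we then have $\sum_{k\in N}h_k(u^k)=\sum_ip(S_i)=\gamma$. By Lemma 1, $F_I$ is a facet whenever $F_I\ne\mathcal P_I$.

It remains to find a vehicle $k$ with $F_{J\cup\{k\}}\ne\mathcal P_{J\cup\{k\}}$, since $J\cup\{k\}$ is then a core. Suppose that there is none, and fix $r\in J$. Given a route $u$, let $v$ be a route that services exactly the required customers not serviced by $u$. One is obtained by summing the routes of any solution and dropping some services.

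For $k\ne r$, compare the solution in which $k$ uses $u$ and $r$ uses $v$ with the one in which $r$ uses $u+v$. Both are tight, so $g_k(u)=g_r(u)$. The left-hand side of (5) at any solution is therefore $g_r(\sum_ku^k)$, which equals $\beta$ because $F_J=\mathcal P_J$. This contradicts $F_N\ne\mathcal P_N$. ♦

### 3.2 The polytope with the time limit

When $T<\infty$, routes cannot be added, and a set of customers can only be handed to an idle vehicle. We therefore keep several good candidates for each set, as is usual in kernelization arguments. To obtain the order $2^m$, we use the fact that most sets are too large for three of them to be disjoint.

**Theorem 2** *For any $T$, every facet-inducing inequality has a core with at most $4\cdot2^m+2m\cdot1.89^m$ vehicles.*

**Proof:** We may assume that $|N|$ exceeds the bound.

An *assignment* gives each vehicle $k$ a set $S_k$ with $X(S_k)\ne\emptyset$, the sets being pairwise disjoint and covering $A_R$. We say that $k$ *holds* $S_k$, and that it is *busy* if $S_k\ne\emptyset$ and idle otherwise. The assignment is *optimal* if $\sum_kf_k(S_k)=\beta$. The tight solutions are exactly those obtained from an optimal assignment by choosing routes $u^k\in X_k(S_k)$.

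A nonempty set $S$ with $X(S)\ne\emptyset$ is *small* if $|S|\le m/3$, and *large* otherwise. An assignment has at most $m$ busy vehicles and at most two large sets.

*(a) Reserves.* For each small $S$, let $B(S)$ consist of $2m$ vehicles with the lowest values $f_k(S)$, and let $B_1$ be the union of these sets. For each large $S$, let $B(S)$ consist of three vehicles of $N\setminus B_1$ with the lowest values $f_k(S)$. Ties are broken arbitrarily. Let $B$ be the union of all the sets $B(S)$.

A pair $(k,S)$ is *movable* if $k$ holds $S$ in some optimal assignment, and either $S$ is small and $k\notin B_1$, or $S$ is large and $k\notin B$. In that case, $f_r(S)\le f_k(S)$ for all $r\in B(S)$. Hence, in an optimal assignment in which $k$ holds $S$, handing $S$ to an idle member of $B(S)$ preserves optimality. We call this a *transfer*. The receiver does not form a movable pair with $S$.

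For each movable pair $(k,S)$, there is an optimal assignment in which $k$ holds $S$ and no other vehicle forms a movable pair with the set it holds. We call it *reduced* for $(k,S)$. To obtain it, start from any optimal assignment in which $k$ holds $S$.

- First transfer the small sets of the other movable pairs. This is possible because fewer than $2m$ vehicles are busy.
- Then transfer the large sets $S'$ of the other movable pairs. A busy member of $B(S')$ is outside $B_1$, so it is either $k$ or the holder of the only other large set. Thus one of the three members is idle.

Let $\mathcal U$ be the family of sets that occur in movable pairs. For each $S\in\mathcal U$, fix one assignment that is reduced for some pair $(k,S)$, and let $R(S)$ be the set of members of $B(S)$ that are idle in it. If $S$ is small, then $|R(S)|\ge m\ge3$. If $S$ is large, a busy member of $B(S)$ must hold the other large set, so $|R(S)|\ge2$. Counting busy vehicles in the same way gives the following property.

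> $(*)$ Let $(k,S)$ be movable, and let $k$ hold $S$ in an optimal assignment. If $S$ is small, or if all the small sets of the assignment are held by vehicles in $B_1$, then some member of $R(S)$ is idle.

Consequently, any optimal assignment can be turned into one whose busy vehicles are all in $B$, by transferring sets $S$ to members of $R(S)$, the small sets first.

*(b) The core.* For $k\notin B$, let $\mathcal U_k=\{S:(k,S)\text{ is movable}\}$. Let $M\subseteq N\setminus B$ be given by Lemma 2, so that $|M|\le2^m$.

There is a set $Y$ of at most $m+1$ vehicles and a non-tight solution in which each $k\notin Y$ uses a route of $X_k(\emptyset)$. Indeed, take any non-tight solution and put its busy vehicles in $Y$. If some idle vehicle has $g_k(u^k)>0$, put one such vehicle in $Y$ as well. Then give each remaining vehicle a route of $X_k(\emptyset)$.

Define $J=B\cup M\cup Y$. By (6), the number of small sets is less than $1.89^m-1$, so $|J|\le4\cdot2^m+2m\cdot1.89^m$. Let $I\supseteq J$. We have $F_I\neq\emptyset$ by (a), and $F_I\ne\mathcal P_I$ by the choice of $Y$.

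*(c) Prices.* Let $h_k$, $k\in I$, be linear functions whose sum is $\gamma$ on $F_I$. Suppose that two optimal assignments have all their busy vehicles in $I$, and that one is obtained from the other by handing $S$ from a vehicle $k$ to an idle vehicle $r$. Comparing the corresponding points of $F_I$ gives

$$h_k(u)-h_k(u_0)=h_r(v)-h_r(v_0) \tag{7}$$

for all $u\in X_k(S)$, $u_0\in X_k(\emptyset)$, $v\in X_r(S)$ and $v_0\in X_r(\emptyset)$.

In the assignment fixed for $S\in\mathcal U$, we can transfer $S$ to any member of $R(S)$, after which all the busy vehicles are in $B$. Since $|R(S)|\ge2$, equation (7) shows that $h_r(v)-h_r(v_0)$ takes a single value $p(S)$ over all $r\in R(S)$, $v\in X_r(S)$ and $v_0\in X_r(\emptyset)$.

Now let $(k,S)$ be movable with $k\in I$. In an assignment reduced for $(k,S)$, all the busy vehicles are in $I$, and by $(*)$ the set $S$ can be transferred to a member of $R(S)$. Hence

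$$h_k(u)-h_k(u_0)=p(S)\qquad\forall u\in X_k(S),\ u_0\in X_k(\emptyset). \tag{8}$$

Therefore $p\in\Pi_k$ for each $k\in M$: if $\mathcal U_k\neq\emptyset$, then $h_k-h_k(u_0)$ is a witness, and otherwise the zero function is. It follows that $p\in\Pi_k$ for all $k\notin B$. For $k\notin I$, let $h_k$ be a witness.

Equation (8) now holds for every movable pair. Thus a transfer of $S$ to a member of $R(S)$ does not change the value of $\sum_{k\in N}h_k(u^k)$ at the corresponding tight solutions. By (a), such transfers turn any tight solution into one in which all the vehicles outside $I$ are idle. There the sum equals $\gamma$. By Lemma 1, $F_I$ is a facet. ♦

**Note 1** The proof of Theorem 2 does not use constraints (1) to (4). It needs only that idle routes exist, that the minima $f_k(S)$ are attained, and that the vehicles are linked solely by the assignment of customers. Hence the same bound holds with capacities, or with any other constraint on individual routes that leaves a finite route set containing an idle route. It also holds for the Simple Plant Location polytope with $m$ clients, with plants in place of vehicles.

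## 4 Inequalities that need large fleets

All the examples in this section are defined on the star $G_m$. It has a center $c$, leaves $1,\dots,m$, and arcs $(c,i)$ and $(i,c)$ with unit times. The depot is leaf $1$. The customers are the arcs $(c,i)$, all of them optional, and we identify $C$ with $\{1,\dots,m\}$. This graph is strongly connected and each vertex is incident with a customer, as assumed in [1].

By (1), both arcs at leaf $i$ are traversed the same number $x_i$ of times. Writing $z=x_1$, the routes are the vectors $(x,y)\in\mathbb Z_+^m\times\{0,1\}^m$ with
$$y_i\le x_i,\qquad y_i\le z\qquad(i\in C),\qquad 2x(C)\le T.$$

We assume $T\ge2m$. We identify sets with their incidence vectors, and say that a vehicle *runs* $S$ if it uses the route with $y=S$ and $x=S\cup\{1\}$. When a solution is described, the vehicles not mentioned use the zero route.

The zero route, the idle routes with $x=\{i\}$ and the routes that run $\{i\}$ are affinely independent. Hence $\mathcal P_N$ is full-dimensional in these variables, and the inequality inducing a facet is unique up to a positive factor.

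### 4.1 Even-set inequalities

Let $m$ be odd, and let $s$ be an even integer with $(m+1)/3<s<m/2$. Define
$$\mathcal E=\{E\subseteq C:\ |E|\text{ even},\ s\le|E|\le m-s+1\}.$$

The members of size $m-s+1$ are called *top* sets. If $E$ is not a top set, let $O(E)=C\setminus E$. If $E$ is a top set, let $O(E)$ consist of one arbitrary customer outside $E$. For each $E\in\mathcal E$, let
$$\tau_E(u)=\sum_{a\in E}(z-y_a)+\sum_{a\in O(E)}y_a .$$

The fleet is $N=\mathcal E\cup\{0\}$, that is, one vehicle for each member of $\mathcal E$ and one extra vehicle. We call *even-set inequality*

$$z^0+\sum_{E\in\mathcal E}\tau_E(u^E)+\sum_{a\in C}\Big(1-\sum_{k\in N}y_a^k\Big)\ge1. \tag{9}$$

Its validity rests on the parity argument behind the blossom inequalities of Edmonds [7]. The limits on $|E|$ are what make the vehicles indispensable.

**Theorem 3** *If $T\ge2m$ or $T=\infty$, inequality (9) is facet-inducing for $\mathcal P_N$ on $G_m$.*

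**Proof:** At any solution, every summand in (9), including each summand of $\tau_E$, is a nonnegative integer. If $\tau_E(u)=0$, then $u$ is idle or services a set $S$ with $E\subseteq S\subseteq C\setminus O(E)$. Unless $E$ is a top set, this means $S=E$.

Suppose that all the summands vanish. Then every customer is serviced and vehicle $0$ is idle. No top vehicle $E$ is busy: it would leave the customer in $O(E)$ to another vehicle, which services at least $s$ customers, while at most $s-1$ remain. Hence $C$ is partitioned into even sets, which is impossible. Thus (9) is valid. It is not tight at the zero solution.

The following solutions are tight.

1. Vehicle $0$ runs $C$.
2. Vehicle $E$ runs a set $S$ with $E\subseteq S\subseteq C\setminus O(E)$, and vehicle $0$ runs $C\setminus S$.
3. For a customer $a$, two vehicles whose sets partition $C\setminus\{a\}$ run their own sets. Such vehicles exist, with sizes $s$ and $m-1-s$.
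4. Vehicle $E$ runs $E\triangle\{a\}$, and vehicle $E'=C\setminus(E\triangle\{a\})$ runs $E'$. Here $a\in E$ if $E$ is a top set, and $a$ is arbitrary otherwise. These are exactly the cases in which $E'\in\mathcal E$.
5. A top vehicle runs $C$.

Let $\sum_kh_k(u^k)=\gamma$, with each $h_k$ linear, hold at all tight solutions. Each vehicle uses the zero route in some tight solution. That route can be replaced by the idle route with $x=\{i\}$ for any $i\ne1$. Hence $h_k(u)=\alpha_kz+d_k\cdot y$. By subtracting a multiple of (9), written as an equation, we may assume that $\alpha_0=0$. Put $v_k(S)=\alpha_k+d_k(S)$.

Solution 1 gives $\gamma=d_0(C)$. The solutions of type 2 then give $v_E(S)=d_0(S)$ whenever $E\subseteq S\subseteq C\setminus O(E)$. Those of type 3 give $d_0(C\setminus\{a\})=\gamma$ for all $a$. Therefore $d_0=0$ and $\gamma=0$.

If $E$ is not a top set, types 2 and 4 show that $v_E$ vanishes at $E$ and at every $E\triangle\{a\}$. If $E$ is a top set, types 2, 4 and 5 show that $v_E$ vanishes at $E$, at $E\triangle\{a\}$ for all $a\notin O(E)$, and at $C$. In both cases these points affinely span $\mathbb R^m$, so $h_E=0$. Thus the face has codimension one. ♦

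**Theorem 4** *Under the same assumptions, if the restriction of (9) to a nonempty subfleet $J$ is facet-inducing for $\mathcal P_J$, then $\mathcal E\subseteq J$.*

**Proof:** The restriction is obtained by deleting from (9) the variables of the vehicles outside $J$. If $J=\{0\}$, every tight solution has $z^0=1$ and $y^0=C$, so the face is not a facet. Hence $J$ contains a member of $\mathcal E$.

Call $E,E'\in\mathcal E$ *adjacent* if $E'=C\setminus(E\triangle\{a\})$ for some customer $a$. This relation is symmetric. We claim that $E\in J$ implies $E'\in J$.

Since $E'\in\mathcal E$, either $a\in E$ or $E$ is not a top set. In both cases $\tau_E$ has a summand corresponding to $a$. This summand is a nonzero linear function, and the hyperplane of the facet does not contain the origin. Therefore the summand does not vanish on the facet. So there is a tight solution for $J$ in which it equals $1$ and all the other summands of (9) equal $0$.

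In this solution $z^E\ge1$, and $z^E=y^E_b\le1$ for any $b\in E\setminus\{a\}$. Hence vehicle $E$ services $E\triangle\{a\}$ and, if it is a top vehicle, possibly some further customers outside $E\cup O(E)$. The remaining customers form a nonempty set $R\subseteq E'$, and $R=E'$ unless $E$ is a top set.

All the customers in $R$ are serviced by vehicles $E''\in\mathcal E\cap J$ with $\tau_{E''}=0$, and each of these services at least $s$ customers. Since $|R|\le m-s+1<2s$, there is exactly one such vehicle, and $E''\subseteq R\subseteq E'$. We distinguish three cases.

- If $E$ is a top set, then $|E'|=s\le|E''|$.
- If $E''$ is a top set, then $|E'|\le m-s+1=|E''|$.
- Otherwise, $E''=R=E'$.

In every case $E''=E'$, which proves the claim.

It remains to see that the adjacency graph on $\mathcal E$ is connected. For $a\in E$, the set $C\setminus(E\setminus\{a\})$ belongs to $\mathcal E$. It is adjacent to every member of $\mathcal E$ of the form $(E\setminus\{a\})\triangle\{b\}$, and $E$ is one of them. In two steps we can thus exchange an element of $E$ for an element outside it, or delete two elements if $|E|>s$. These operations connect $\mathcal E$. ♦

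The even sets outside $\mathcal E$ are those with at most $s-2$ elements and the complements of the odd sets with at most $s-3$ elements. Hence
$$|\mathcal E|=2^{m-1}-\sum_{i\le s-2}\binom mi .$$
For $m=9$ and $s=4$, this gives the 210 vehicles mentioned in the introduction.

**Corollary 1** *For every odd $m\ge13$,*
$$2^{m-1}-2\cdot1.89^m\le\kappa_\infty(m)\le2^m .$$
*Over all $m$, both $\kappa_\infty(m)$ and $\kappa(m)$ are $\Theta(2^m)$.*

**Proof:** Let $s$ be the least even integer greater than $(m+1)/3$. We have $s=6$ for $m=13$ and $m=15$, and $s\le(m+1)/3+2<m/2$ for $m\ge17$. So $s$ is admissible. Since $s-2\le(m+1)/3$, estimate (6) gives $|\mathcal E|\ge2^{m-1}-2\cdot1.89^m$. By Theorems 3 and 4, every core of (9) contains $\mathcal E$. The upper bounds are Theorems 1 and 2. For even $m$, we use that $\kappa_\infty$ is nondecreasing. ♦

**Note 2** Theorem 4 is stronger than a lower bound on cores. It shows that (9) is not a lifting of any facet with fewer than $|\mathcal E|$ vehicles, even if the intermediate inequalities are not required to be facet-inducing.

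### 4.2 Aggregate inequalities

In this subsection $T=\infty$. Let $\sum_{j=1}^rg_j(u^j)\ge\beta$ be valid for a fleet of $r$ vehicles, and let $\Omega_1,\dots,\Omega_r$ be a partition of another fleet $N$, with empty parts allowed. Since routes can be added, the *aggregate inequality*
$$\sum_{j=1}^rg_j\Big(\sum_{k\in\Omega_j}u^k\Big)\ge\beta$$
is valid for $\mathcal P_N$. The $\Omega$-aggregate inequalities of [1] correspond to $r=2$ and $g_2=0$.

An inequality with $r$ distinct roles is an aggregate of its restriction to one vehicle of each role. It is not an aggregate of any inequality for fewer than $r$ vehicles.

Let $\rho(m)$ be the supremum, over all fleets, of the number of distinct roles in a facet-inducing inequality on $G_m$. Thus $\rho(m)$ is the least fleet size whose valid inequalities generate, by aggregation, all the facets on $G_m$ for all fleets.

Our upper bound is a volume argument, like the one attributed to Bárány in [10] for the facets of 0/1-polytopes.

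**Theorem 5** *For all $m\ge2$, $\rho(m)\le m!$.*

**Proof:** Consider a facet-inducing inequality with at least three distinct roles. At least two vehicles have nonzero roles. Hence no nonzero affine function of the variables of a single vehicle vanishes on the facet.

In particular, for each $k$ and each $i\ne1$, some tight solution has $x_i^k>y_i^k$. There $x_i^k$ can be raised or lowered by one, so its coefficient is zero. Therefore $g_k(u)=\alpha_kz+d_k\cdot y$, with $\alpha_k\ge0$. Put $\ell_k(y)=\alpha_k+d_k\cdot y$, and let $Y_k$ be the set of vectors $y^k$ that occur in tight solutions with $z^k=1$.

We claim that $Y_k$ affinely spans $\mathbb R^m$. Suppose that $b_0+b\cdot y=0$ on $Y_k$, with $(b_0,b)\ne0$. If $\alpha_k>0$, every tight solution has $z^k\le1$, so $b_0z^k+b\cdot y^k$ vanishes on the facet. If $\alpha_k=0$, we can set $z^k=1$ in any tight solution, so $b_0+b\cdot y^k$ vanishes on the facet. Both conclusions are impossible.

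In a tight solution, the route of $k$ can be removed and added to the route of any other vehicle $k'$. Hence $\ell_k\le\ell_{k'}$ on $\operatorname{conv}(Y_k)$. If $k$ and $k'$ have different roles, then $\operatorname{conv}(Y_k)$ and $\operatorname{conv}(Y_{k'})$ meet only where $\ell_k=\ell_{k'}$, which is a set of volume zero. Each $\operatorname{conv}(Y_k)$ is a full-dimensional lattice polytope in the unit cube, so its volume is at least $1/m!$. Thus there are at most $m!$ roles. ♦

Let $\varphi(n)$ be the largest number of facets of a full-dimensional 0/1-polytope in $\mathbb R^n$. The next construction uses a subadditive function with a complementarity property, in the spirit of Gomory [9].

**Theorem 6** *For all $m\ge4$, $\rho(m)\ge\varphi(m-2)-2m+1$.*

**Proof:** Write $C=D\cup\{p,q\}$ with $|D|=m-2$. Let $Q$ be a family of subsets of $D$ whose convex hull is full-dimensional and has $\varphi(m-2)$ facets. We define $W:2^C\to\{0,1\}$ as follows.

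- For $S\subseteq D$, $W(S)=1$ if and only if $S\ne\emptyset$.
- For $S\subseteq D$, $W(S\cup\{p\})=1$ if and only if $S\in Q$.
- For every set $S$ containing $q$, $W(S)=1-W(C\setminus S)$.

Then $W(\emptyset)=0$, $W(C)=1$, and $W(S)+W(C\setminus S)=1$ for all $S$.

The function $W$ is subadditive on disjoint sets. To see this, let $S$ and $S'$ be disjoint nonempty sets with $W(S)=W(S')=0$. One of them contains $p$ and the other contains $q$. They are not complementary, and $C$ is the only set containing both $p$ and $q$ on which $W=1$. Hence $W(S\cup S')=0$.

Consider the least concave function on the unit cube that agrees with $W$ at the vertices, and let $\ell_1,\dots,\ell_r$ be its affine pieces. Each piece satisfies $\ell_j\ge W$ at the vertices, with equality on a family $Y_j$ that affinely spans $\mathbb R^m$. The polytopes $\operatorname{conv}(Y_j)$ are the cells of a subdivision of the cube, and every vertex of the cube lies in some $Y_j$.

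The sets with $W=1$ include all nonempty subsets of $D$, a set $S\cup\{p\}$ with $S\in Q$, and $C$. They affinely span $\mathbb R^m$, so we may assume that $\ell_1\equiv1$.

The face of the cell $\operatorname{conv}(Y_1)$ given by $y_p=1$ and $y_q=0$ is a copy of $\operatorname{conv}(Q)$. Hence this cell has at least $\varphi(m-2)$ facets. At most $2m$ of them lie on the boundary of the cube. Each of the others is shared with another cell, and these cells are all different. Thus $r\ge\varphi(m-2)-2m+1$.

Now take three vehicles for each piece. Denote the piece of vehicle $k$ by $\ell_k(y)=\alpha_k+d_k\cdot y$ and its family by $Y_k$, and note that $\alpha_k\ge W(\emptyset)=0$. Consider the inequality

$$\sum_k(\alpha_kz^k+d_k\cdot y^k)+\sum_{a\in C}W(\{a\})\Big(1-\sum_ky_a^k\Big)\ge1. \tag{10}$$

It has $r$ distinct roles. It is valid because $\alpha_kz^k+d_k\cdot y^k\ge W(y^k)$ and $W$ is subadditive. It is not an equation, since $z^k$ can be increased for a vehicle whose piece is the constant $1$. We will show that it is facet-inducing.

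Let $\sum_kh_k(u^k)=\gamma$, with each $h_k$ linear, hold at all tight solutions. As in Theorem 3, $h_k(u)=\alpha'_kz+d'_k\cdot y$. Put $\ell'_k(y)=\alpha'_k+d'_k\cdot y$.

If $k\ne k'$, $S\in Y_k$ and $C\setminus S\in Y_{k'}$, the solution in which $k$ runs $S$ and $k'$ runs $C\setminus S$ is tight. At least three vehicles can play the part of $k'$. It follows that $\ell'_k(S)$ has the same value $W'(S)$ for all $k$ with $S\in Y_k$, and that
$$W'(S)+W'(C\setminus S)=\gamma.$$

A single vehicle $k$ running a set $S\in Y_k$ also gives a tight solution when $S=C$ or $S=C\setminus\{a\}$. Hence $W'(C)=\gamma$ and $W'(\{a\})=0$ for all $a$.

Write $\ell'_k(y)=\lambda+e\cdot y$ for one vehicle $k$ whose piece is the constant $1$. If $W(S)=1$, then $W'(S)=\lambda+e(S)$, and in particular $\gamma=\lambda+e(C)$. If $W(S)=0$, then $W'(S)=\gamma-\lambda-e(C\setminus S)=e(S)$. Therefore
$$W'(S)=\lambda W(S)+e(S)\quad\text{for all }S,\qquad e_a=-\lambda W(\{a\})\quad\text{for all }a.$$

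Since each $Y_k$ affinely spans $\mathbb R^m$, we obtain $\ell'_k(y)=\lambda\ell_k(y)+e\cdot y$ for every $k$. Thus $h_k$ is $\lambda$ times the role of $k$ in (10), and (10) is facet-inducing. ♦

Castillo and Ferroni [4, Theorem 1.1] prove that $\varphi(n)\ge(n-\lceil2\log_2n\rceil-1)!$ for all $n\ge10$. Together with Theorems 5 and 6 and Stirling's formula, this gives the following result.

**Corollary 2** *For all $m\ge12$,*
$$\big(m-3-\lceil2\log_2(m-2)\rceil\big)!-2m+1\le\rho(m)\le m!\,.$$
*In particular, $\ln\rho(m)=m\ln m-m+O(\ln^2m)$.*

## 5 Conclusions

We have determined, up to a constant factor, how many vehicles a facet of the TOARP polyhedron can need. The answer is $\Theta(2^m)$, with or without a time limit, although no solution has more than $m$ busy vehicles. The upper bounds do not depend on the graph, and the lower bound is attained on a star. On that star, without a time limit, every facet is a lifting of one with at most $2^m$ vehicles, while aggregation needs $(m-O(\log m))!$ vehicles to generate all the facets.

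We have not determined the leading constants. For odd $m$, the ratio $\kappa_\infty(m)/2^m$ lies between $1/2-o(1)$ and $1$, and for even $m$ our lower bound is $1/4-o(1)$. We also do not know whether a time limit can increase the threshold, that is, whether $\kappa(m)>\kappa_\infty(m)$ for large $m$.
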